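# Vectors, Dimensions, and Query Length in Error-Free Encodings of BM25

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-vector encoder stores $m$ vectors of dimension $k$ per document, and scores the document by the largest inner product with a single query vector. We ask how large $m$ and $k$ must be for a fixed encoder to make no ranking errors with respect to BM25. The vocabulary has $v$ terms, queries have at most $L_Q\ge2$ terms, and documents have a bounded number of distinct terms (more than $L_Q$) with unbounded counts. For arbitrary nonlinear encoders, as $v$ grows, the least dimension is linear in $v$ when $m<L_Q$. It drops to $\sqrt v$, up to a logarithm, when $m=L_Q$. It is $v^{\Theta(L_Q/m)}$ for $L_Q\le m\le 2^{(L_Q-1)/2}$, and it is bounded exactly when $m\ge2^{L_Q}-1$. The upper bounds do not depend on margins. For a single vector, we also prove a linear lower bound on a finite collection, using $O(\log v)$-bit weights and queries of $O(\log v)$ terms.

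## 1 Introduction

Sparse scoring functions such as BM25 (Robertson and Zaragoza, 2009) use one coordinate per vocabulary term. Dense retrievers use far fewer, and one measure of their capacity is how much of the sparse ranking they can keep.

Luan et al. (2021) call this property **fidelity**. They show that a random projection to $O(\epsilon^{-2}\log(1/\beta))$ dimensions orders two documents correctly with probability $1-\beta$, where $\epsilon$ is the normalized margin. They also propose storing $m$ vectors per document and taking the largest inner product with one query vector. They prove that this can only improve the margin when documents split into orthogonal segments and the query is aligned with one segment.

For BM25, this leaves two questions.

- **Can a nonlinear encoder avoid the dependence on the margin?** Luan et al. measure margins as small as $6.8\times10^{-6}$. The lower bounds they cite, such as Larsen and Nelson (2017), concern distortion of inner products. As they note, an encoder might distort scores and still rank correctly.
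- **How many vectors are needed?** Their analysis does not cover queries that span several segments, and it does not say how $m$ should be chosen.

We address both questions for encoders that make no ranking errors. The encoder is fixed in advance. It must handle all queries of at most $L_Q\ge2$ terms, and all documents of at most $L_D>L_Q$ distinct terms, with any term counts. No linearity, continuity, or bound on precision is assumed. Write $n=L_Q-1$. With $L_Q,L_D,m$ fixed and $v\to\infty$, we obtain the following.

| Vectors per document | Least dimension |
|---|---|
| $m<L_Q$ | $\Theta(v)$ |
| $m=L_Q$ | $\Omega(\sqrt v)$ and $O(\sqrt v\log v)$ |
| $L_Q<m\le2^{n/2}$ | $\Omega(v^{1/(32s)})$ and $O(v^{1/s}\log v)$, where $s=\lceil m/n\rceil$ |
| any $m\le 2^{L_Q}-2$ | $\Omega(v^{1/m})$ |
| $m\ge2^{L_Q}-1$ | $O(1)$ |

A single vector therefore saves at most a constant factor, even for two-term queries. Additional vectors first reduce the exponent of $v$ when their number reaches the query length. Document length affects none of the thresholds.

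We begin with the constructions (§3). Next, we show that every error-free encoder yields a short list of low-rank guesses for $n$ equality tests, and we prove a direct-sum bound for such lists (§4). These lower bounds need arbitrarily fine term weights. In §4.4 we explain why, and give a finite version for single vectors.

## 2 Perfect fidelity

Let the vocabulary be $[v]=\{1,\dots,v\}$. Throughout, $2\le L_Q<L_D\le v/2$ and $n=L_Q-1$. A query is a vector $q\in\{0,1\}^v$ with at most $L_Q$ ones. A **sparse model** is a set $\mathcal D$ of nonnegative vectors in $\mathbb R^v$, each with at most $L_D$ nonzero entries. The sparse score is $\langle q,d\rangle$, with inverse document frequencies absorbed into $d$.

**Definition 2.1.** An $(m,k)$ **encoder** consists of arbitrary maps $f,g_1,\dots,g_m$ into $\mathbb R^k$, with $k\ge1$. Its score is
$$\psi(q,d)=\max_{j\le m}\langle f(q),g_j(d)\rangle .$$
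It is **faithful** to $\mathcal D$ if, for every query $q$ and all $d_1,d_2\in\mathcal D$,
$$\langle q,d_1\rangle>\langle q,d_2\rangle\implies\psi(q,d_1)>\psi(q,d_2).$$

Ties may be broken arbitrarily, and scores need not be comparable across queries. Lower bounds for this definition also apply to encoders of token sequences, by fixing one text for each vector.

The lower bounds use one property of the sparse model. We reserve term $v$ as a filler, which serves only to lengthen documents.

**Definition 2.2.** A sparse model is **rich** if there is an $\eta>0$ such that, for every set $Y\subseteq[v-1]$ of $L_Q$ terms, the closure of
$$\{d|_Y: d\in\mathcal D,\ \operatorname{supp}d\subseteq Y\cup\{v\}\}$$
contains $(0,\eta)^Y$.

**Application to BM25 and TF-IDF.** Fix positive inverse document frequencies, a reference length $\bar\ell>0$, and parameters $\kappa>0$ and $0<b\le1$. A text with counts $t_i$ and length $\ell$ has BM25 weights
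$$d_i=\mathrm{IDF}_i\,\frac{(\kappa+1)t_i}{t_i+\kappa(1-b+b\ell/\bar\ell)}.$$
For $i\in Y$, take $t_i=\lceil p_i\ell\rceil$ with $0<p_i<1/L_Q$, and fill the remaining positions with term $v$. As $\ell\to\infty$,
$$d_i\to \mathrm{IDF}_i\,\frac{(\kappa+1)p_i}{p_i+\kappa b/\bar\ell}.$$
This limit increases continuously from zero with $p_i$. Hence BM25 on all texts with at most $L_D$ distinct terms is rich. The same argument applies to length-normalized TF-IDF.

## 3 Multi-vector encodings without margins

**Theorem 1.** *There are $(m,k)$ encoders that are faithful to every sparse model, with*

*(a) any $m\ge1$ and $k=O\big(m^2L_D^3\,v^{1/\lceil m/n\rceil}\log v\big)$;*

*(b) $m=2^{L_Q}-1$ and $k=L_Q(2L_D+1)$.*

*In both cases $\psi(q,d)=\langle q,d\rangle$ whenever $\langle q,d\rangle>0$, and $\psi(q,d)\le0$ otherwise.*

The proof is in §A.1. Adding the zero vector to each document makes every score exact.

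In part (a), each vector is a hashed copy of the whole document, arranged so that a collision can only lower the score. The maximum then selects a copy in which the query meets no collision. Each unmatched query term spoils only a few copies, which is why the number of vectors scales with the query length. The theorem concerns growth in $v$; its other factors are too large to give savings on a wordpiece vocabulary.

## 4 Bounds on arbitrary encoders

Let $w=\lfloor(v-2)/L_Q\rfloor$.

**Theorem 2.** *Suppose that an $(m,k)$ encoder is faithful to a rich sparse model.*

*(a) If $m<L_Q$, then $k\ge(w\ln2)/m$.*

*(b) If $m=L_Q$, then $k\ge\sqrt{w/(5m^3)}$.*

*(c) If $m\le2^{n/2}$, then $2k+2\ge\big(\tfrac{w}{2n}\big)^{1/(32\lceil m/n\rceil)}$.*

*(d) If $m\le2^{L_Q}-2$, then $k+1\ge(w/2^{L_Q})^{1/m}$.*

The proof is in §A.5, and rests on the three lemmas below.

### 4.1 From rankings to lists

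Let $X=[w]^n$. For $i\in[n]$, let $E_i$ be the $X\times X$ matrix with $E_i(x,y)=1$ if $x_i=y_i$, and $0$ otherwise.

**Definition 4.1.** An $(m,k)$ **list** is a family of real $X\times X$ matrices $G_{ji}$, for $j\in[m]$ and $i\in[n]$, each of rank at most $k$, such that at every entry $(x,y)$ some candidate $j$ is **correct**:
$$G_{ji}(x,y)=E_i(x,y)\quad\text{for all }i\in[n].$$

**Lemma 1.** *If an $(m,k)$ encoder is faithful to a rich sparse model, then an $(m,k)$ list exists.*

The proof is in §A.2. The encoder may apply a different increasing transformation to the scores of each query, and these transformations may be discontinuous. We show that linear dependencies among the query vectors allow all of them to be replaced by polynomials, which we then differentiate.

### 4.2 Lists of equalities

When there is about one candidate per equality, it is enough to multiply their errors.

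**Lemma 2.** *Suppose that an $(m,k)$ list exists. If $m\le n$, then $k\ge(w\ln2)/m$. If $m=n+1\ge3$, then $k^2\ge w/(5m^3)$.*

The proof is in §A.3. For larger $m$, a product of $m$ factors can have rank about $k^m$, which suggests only the exponent $1/m$. To gain the factor $n$, we must show that the $n$ equalities defeat separate groups of candidates, even though each matrix may depend on all coordinates.

**Lemma 3.** *Suppose that an $(m,k)$ list exists, and let $r$ be a positive integer with $2m/r+\lceil\log_2(2r)\rceil\le n$. Then*
$$(2k+2)^{8r}>\frac{w}{2n}.$$

The proof, in §A.4, is an adversary argument. The adversary builds a product of low-rank matrices one factor at a time. A rank potential shows that it loses control of at most one equality for every $8r$ factors.

### 4.3 Choosing the number of vectors

The two theorems determine, up to a constant factor, the number of vectors needed at a given dimension.

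**Corollary 1.** *There is an absolute constant $C$ with the following property. Suppose that $(L_D\log_2v)^C\le k\le v^{1/C}$ and $n\log_2v\le2^{n/2}$. For every rich sparse model, the least $m$ for which a faithful $(m,k)$ encoder exists is*
$$\Theta\!\left(L_Q\,\frac{\log v}{\log k}\right).$$

The proof is in §A.6.

### 4.4 Finite collections

**On the richness assumption.** Theorem 2 fails for encoders that are fitted, with unlimited precision, to a finite collection. For a document with support $Y$, let $R_d(t)$ be $\prod_{i\in Y}(t-i)^2$ plus the polynomial of degree less than $|Y|$ that takes the value $\delta^{d_i}$ at each $i\in Y$. The score
$$-\prod_{i:\,q_i=1}R_d(i)$$
is an inner product in dimension $(2L_D+2)^{L_Q}$. As $\delta\to0$, it is asymptotic to a negative multiple of $\delta^{\langle q,d\rangle}$. It is therefore faithful to any finite collection once $\delta$ is small enough.

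This dimension is exponential in the query length. For a single vector, logarithmically long queries restore the linear lower bound.

**Theorem 3.** *Let $\mathcal D$ consist of all vectors in $\{0,1,\dots,B\}^v$ with at most $L_D$ nonzero entries, and let $L_Q\ge\lceil\log_2v\rceil+2$. Every $(1,k)$ encoder faithful to $\mathcal D$ has*
$$k=\Omega\big(\min\{v,\ B^2/\log^4v\}\big).$$

The proof is in §A.7. Take $B=\lceil\sqrt v\log^2v\rceil$, and take $L_Q$ and $L_D$ as small as the theorem allows. One vector then needs dimension $\Omega(v)$. By Theorem 1, $O(\log^2v)$ vectors of dimension $O(\log^8v)$ suffice for the same collection.

## 5 Related work

Weller et al. (2025) and Rozonoyer et al. (2026) bound the dimension that single vectors need to realize large families of result sets or rankings. Bangachev et al. (2026) study the relation between dimension and margin. For single-term queries, dimension $2L_D+1$ suffices for any vocabulary, by the polynomial construction of Alon et al. (1985). We use that construction in Theorem 1(b).

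Several recent papers separate one vector from many. Jayaram (2026) and Jayaram et al. (2026) do so for approximating maximum inner products, and Agarwal et al. (2026) for ranking by an AND of ORs. Bun and Juvekar (2026) show that intersecting two halfspace predicates can increase sign rank exponentially. In these separations the lower bound applies to a single inner product. Theorem 2 applies to the multi-vector encoder itself, and its target is an ordinary sparse score. We know of no earlier lower bound for this task that is polynomial in $v$ when $m\ge2$.

The closest construction is that of Killingback et al. (2026), who reproduce nonnegative sparse inner products exactly by late interaction, using one query vector per term. Theorem 1 uses one query vector in total. Taking the best of several hashed estimates with one-sided error is the idea of the Count-Min sketch (Cormode and Muthukrishnan, 2005). Our collision condition is of the kind used for superimposed codes (Kautz and Singleton, 1964).

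Definition 4.1 is a rank analogue of the enumeration problem of Ambainis et al. (2001); see also Beimel et al. (2014). There, one protocol produces the whole list. Here, each of the $mn$ entries has its own rank budget. The potential in Lemma 3 is modeled on the density-restoring step of lifting theorems (Raz and McKenzie, 1999; Göös et al., 2017). Rank bounds by entrywise products and by traces are standard (Alon, 2009), as is the fact about sums of ridge functions used in Lemma 1 (Pinkus, 2015).

## 6 Conclusion

For a fixed encoder that must rank exactly as BM25 does, nonlinearity alone gives essentially no compression. The multi-vector architecture does compress, with no assumption about margins or segments, once there are as many document vectors as query terms. We have not determined the constant in the exponent for $m>L_Q$, or the order of the exponent for $2^{n/2}<m\le2^{L_Q}-2$. Extending the finite bound of Theorem 3 to two or more vectors also remains open.

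## A Proofs

All products of matrices below are **entrywise**, and a scalar stands for a constant matrix. Rank is subadditive under sums and submultiplicative under these products. For $S\subseteq[n]$, the matrix $E_S=\prod_{i\in S}E_i$ has rank $w^{|S|}$, and $E_{[n]}$ is the identity matrix.

### A.1 Theorem 1

*Proof.* The last sentence of the theorem implies faithfulness, so it suffices to establish that sentence.

**Part (a).** Let $s=\lceil m/n\rceil$ and $p=\lceil4mL_D^2v^{1/s}\rceil$. Consider a set $Y$ of at most $L_D$ terms. Call a tuple of functions $h_1,\dots,h_m:[v]\to[p]$ *good for $Y$* if

- each $h_j$ is injective on $Y$, and
- each $i\notin Y$ satisfies $h_j(i)\in h_j(Y)$ for at most $s-1$ indices $j$.

A uniformly random tuple fails to be good with probability at most
$$\frac{mL_D^2}{2p}+v\,m^s\Big(\frac{L_D}{p}\Big)^s\le\frac18+\frac14<\frac12 .$$
There are at most $(v+1)^{L_D}$ sets $Y$. By a union bound, some family of $M=\lceil L_D\log_2(v+1)\rceil$ tuples contains a good tuple for every $Y$.

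Allocate three coordinates to each bucket of each function in each tuple. Then $k=3Mmp$, which has the stated order. In bucket $z$ of a function $h$, the vector $f(q)$ holds
$$\sum_{i:\,h(i)=z}q_i\,(1,i,i^2).$$

For a document with support $Y$, choose a good tuple. For each $a\in Y$, the vector $g_j(d)$ holds $d_a(1-a^2,\,2a,\,-1)$ in bucket $h_j(a)$ of $h_j$. It is zero elsewhere. Thus
$$\langle f(q),g_j(d)\rangle=\sum_{i,a:\ h_j(i)=h_j(a)}q_id_a\big(1-(i-a)^2\big).$$
The terms with $i=a$ sum to $\langle q,d\rangle$, and all others are nonpositive. Hence $\psi(q,d)\le\langle q,d\rangle$.

By injectivity, index $j$ attains $\langle q,d\rangle$ unless some query term $i\notin Y$ has $h_j(i)\in h_j(Y)$. If $\langle q,d\rangle>0$, at most $n$ query terms lie outside $Y$. They affect at most $n(s-1)<m$ indices, so some index attains $\langle q,d\rangle$.

**Part (b).** Give $f(q)$ one slot for each of $L_Q$ terms. A slot holding term $i$ contains $(1,i,\dots,i^{2L_D})$, and unused slots are zero.

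For a document with support $Y$, interpolate its weights on $Y$ and subtract a large multiple of $\prod_{a\in Y}(t-a)^2$. The resulting polynomial has degree at most $2L_D$, equals $d_i$ on $Y$, and is nonpositive on $[v]\setminus Y$.

For each nonempty set of slots, create a document vector with the coefficients of this polynomial in those slots and zeros elsewhere. Every inner product is at most $\langle q,d\rangle$. The set of matched slots, when nonempty, attains this value. ∎

### A.2 Lemma 1

*Proof.* **Limiting scores.** Let $q$ have exactly $L_Q$ terms, none of them the filler. For $0<t<\eta$, define
$$\phi_q(t)=\inf\{\psi(q,d): d\in\mathcal D,\ \langle q,d\rangle>t\}.$$
By richness, the sparse scores of $q$ are dense in $(0,\eta)$. Together with faithfulness, this makes $\phi_q$ finite and strictly increasing. It is right-continuous by its definition. If $t<\langle q,d\rangle<\eta$, then $\phi_q(t)\le\psi(q,d)\le\phi_q(\langle q,d\rangle)$. Therefore
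$$\psi(q,d)\to\phi_q(t)\quad\text{when }\langle q,d\rangle\to t\text{ strictly from above.}\tag{1}$$

**The instance.** From $[v-1]$, choose an anchor term and $n$ blocks of $w$ terms, all disjoint. For $x\in X$, let $q_x$ consist of the anchor and the $x_i$-th term of each block $i$. Write $\phi_x=\phi_{q_x}$ and $E(x,y)=(E_i(x,y))_{i\le n}$.

A document has *type $y$* if it is supported on the terms of $q_y$ and the filler. Let $c=(c_0,\dots,c_n)$ be its weights on the terms of $q_y$, with $c_0$ on the anchor. Its sparse score for $q_x$ is $\ell_{E(x,y)}(c)$, where
$$\ell_e(c)=c_0+\sum_{i=1}^ne_ic_i\qquad(e\in\{0,1\}^n).$$

**Choosing an interval.** For a nonempty open interval $I\subseteq(0,\eta)$, let $N(I)$ be the space of vectors $\mu\in\mathbb R^X$ for which $\sum_x\mu_x\phi_x$ is a polynomial of degree at most $2^n$ on $I$. Choose $I$ to maximize $\dim N(I)$. Every nonempty open subinterval $I'$ has $N(I')\supseteq N(I)$, and hence $N(I')=N(I)$.

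Fix $2^n+1$ points of $I$. Let $\pi_x$ be the polynomial of degree at most $2^n$ that agrees with $\phi_x$ at these points. By uniqueness of interpolation,
$$\sum_x\mu_x\phi_x=\sum_x\mu_x\pi_x\ \text{ on }I,\qquad\text{for every }\mu\in N(I).\tag{2}$$
No $\pi_x$ is constant, because $\phi_x$ is strictly increasing. We can therefore fix $t_0$ such that $\gamma_x=\pi_x'(t_0)$ is nonzero for every $x$. None of these choices depends on $y$.

**Fixing the maximizing vectors.** Fix $y$. The set
$$\Omega=\{c\in(0,\infty)^{n+1}: c_0\in I,\ c_0+\dots+c_n\in I\}$$
is nonempty and open, and every $\ell_e$ maps it into $I$.

Each document of type $y$ partitions $X$ into sets $R_1,\dots,R_m$, according to the first index that attains the maximum in $\psi(q_x,d)$. There are finitely many such partitions, and the weight vectors of these documents are dense in $\Omega$. Hence the documents inducing some single partition have weights that are dense in an open box $\Omega'\subseteq\Omega$. Fix that partition.

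Let $\lambda\in\mathbb R^{R_j}$ satisfy $\sum_{x\in R_j}\lambda_xf(q_x)=0$. Each document inducing the partition then satisfies $\sum_{x\in R_j}\lambda_x\psi(q_x,d)=0$. Approach any $c\in\Omega'$ through such documents, strictly from above in every coordinate. By (1),
$$\sum_{e\in\{0,1\}^n}\Phi_e(\ell_e(c))=0\ \text{ on }\Omega',\qquad\text{where }\ \Phi_e=\sum_{x\in R_j:\ E(x,y)=e}\lambda_x\phi_x.\tag{3}$$

**Each $\Phi_e$ is a polynomial on some interval.** Choose an open box $\Omega''$ whose closure lies in $\Omega'$. Let $\chi$ be a smooth probability density supported in $(0,1)$, and put
$$\Phi_e^\delta(t)=\int\Phi_e(t+\delta u)\chi(u)\,du.$$
A shift of $c_0$ shifts every $\ell_e$ by the same amount. So for small $\delta>0$, the smooth functions $\Phi_e^\delta$ satisfy the identity (3) on $\Omega''$.

Fix $e$. The forms $\ell_e$ are pairwise linearly independent. For each $e'\ne e$, choose a direction $\xi_{e'}$ with $\ell_{e'}(\xi_{e'})=0$ and $\ell_e(\xi_{e'})=1$. Differentiating the identity once in each of these $2^n-1$ directions removes every summand except that of $e$. Thus the derivative of $\Phi_e^\delta$ of order $2^n-1$ vanishes on $\ell_e(\Omega'')$.

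By right-continuity, $\Phi_e^\delta\to\Phi_e$ pointwise as $\delta\to0$. A pointwise limit of polynomials of bounded degree is a polynomial with the same degree bound. So $\Phi_e$ is a polynomial of degree at most $2^n$ on a subinterval of $I$, and its coefficient vector lies in $N(I)$.

**Differentiating.** By (2), we may replace each $\phi_x$ by $\pi_x$ in (3):
$$\sum_{x\in R_j}\lambda_x\,\pi_x\big(\ell_{E(x,y)}(c)\big)=0.$$
This polynomial identity holds on an open set, and hence for all $c$. Its derivative in $c_i$ at $(t_0,0,\dots,0)$ gives
$$\sum_{x\in R_j}\lambda_x\gamma_xE_i(x,y)=0.$$
This holds for every linear dependency $\lambda$ among the vectors $f(q_x)$, $x\in R_j$. Hence there is a vector $u_{ji}(y)\in\mathbb R^k$ with $\langle f(q_x),u_{ji}(y)\rangle=\gamma_xE_i(x,y)$ for all $x\in R_j$. The matrices
$$G_{ji}(x,y)=\langle f(q_x)/\gamma_x,\ u_{ji}(y)\rangle$$
form an $(m,k)$ list. ∎

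### A.3 Lemma 2

*Proof.* Suppose that $m\le n$. Some candidate is correct at each entry, so $\prod_{i=1}^m(E_i-G_{ii})=0$. Expanding and isolating $E_{[m]}$ gives
$$w^m\le(w+k)^m-w^m.$$
Thus $k\ge(2^{1/m}-1)w\ge(w\ln2)/m$.

Now suppose that $m=n+1\ge3$. At a diagonal entry, a correct candidate has $G_{j1}=1$. Let $a$ and $a'$ be the values of $G_{j1}$ for two other candidates. For the three pairs among these candidates, $1-G_{j1}-G_{j'1}$ takes the values $-a$, $-a'$, and $1-a-a'$. These cannot all vanish. By averaging and relabeling, we may assume that
$$H=1-G_{11}-G_{m1}$$
is nonzero on at least $w^n/\binom m2$ diagonal entries. Its rank is at most $3k$.

Let $\Pi=\prod_{i=2}^n(E_i-G_{ii})$. We have $(E_1-G_{11})(E_1-G_{m1})\Pi=0$, which rearranges to
$$HE_{[n]}=-G_{11}G_{m1}\Pi-HE_1\big(\Pi-E_{\{2,\dots,n\}}\big).$$
The matrix in parentheses has rank at most $(w+k)^{n-1}-w^{n-1}\le(n-1)k(w+k)^{n-2}$. Comparing ranks,
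$$\frac{w^n}{\binom m2}\le k^2(w+k)^{n-1}+3(n-1)k^2w(w+k)^{n-2}\le3nk^2(w+k)^{n-1}.$$
If $k\le w/n$, the right side is at most $9nk^2w^{n-1}$, so $k^2\ge w/(5m^3)$. If $k>w/n$, the same bound follows from $k^2\ge k$. ∎

### A.4 Lemma 3

*Proof.* Suppose for contradiction that $(2k+2)^{8r}\le w/(2n)$. We refer to the indices $i\in[n]$ as blocks.

**A rank potential.** For a matrix $P$ and a set $Z\subseteq[n]$, define
$$\rho(P,Z)=(2n)^{|Z|}\,w^{-n}\operatorname{rank}\big(PE_{[n]\setminus Z}\big).$$
Call $(P,Z)$ *settled* if $\rho(P,Z)>0$ and $\rho(P,Z')\le\rho(P,Z)$ for every $Z'\supseteq Z$.

*Claim.* If $(P,Z)$ is settled, then for any bits $(a_i)_{i\notin Z}$ there is an entry at which $P\ne0$ and $E_i=a_i$ for all $i\notin Z$.

To see this, let $U=\{i\notin Z:a_i=0\}$ and expand
$$P\,E_{[n]\setminus(Z\cup U)}\prod_{i\in U}(1-E_i)=\sum_{A\subseteq U}\pm\,PE_{[n]\setminus(Z\cup A)}.$$
Let $R>0$ be the rank of the term $A=\emptyset$. Because $(P,Z)$ is settled, the term indexed by $A$ has rank at most $(2n)^{-|A|}R$. The terms with $A\ne\emptyset$ have total rank at most
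$$\Big(\big(1+\tfrac1{2n}\big)^n-1\Big)R<R.$$
So the sum is nonzero, which proves the claim.

**Probes.** Start with $P=1$ and $Z=\emptyset$. This pair is settled, since $\rho(1,Z')=(2n/w)^{|Z'|}\le1$. A *probe* of candidate $j$ on block $i$ has two steps.

1. Since $P=PG_{ji}-P(G_{ji}-1)$, some $a\in\{0,1\}$ satisfies $\rho(P(G_{ji}-a),Z)\ge\rho(P,Z)/2$. Replace $P$ by $P(G_{ji}-a)$, and call $a$ the *answer*.
2. Replace $Z$ by a set that maximizes $\rho(P,\cdot)$ among all sets containing $Z$.

A probe is defined whether or not $i\in Z$, and it leaves the pair settled. Factors are never removed. So from this point on, candidate $j$ is incorrect at every entry where $P\ne0$ and $E_i=a$.

After $t$ probes,
$$2^{-t}\le\rho(P,Z)\le(k+1)^t(2n/w)^{|Z|}.$$
By our supposition, this implies
$$8r|Z|\le t.\tag{4}$$

**The strategy.** We maintain a set of *loaded* blocks, initially empty. A loaded block $i$ carries a bit $a_i$ and a set of exactly $r$ candidates that gave answer $a_i$ on that block. These sets are disjoint. A candidate is *open* if it belongs to none of them.

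At the start of each round, unload every block that lies in $Z$, so that its candidates become open again. Call a block *available* if it is neither loaded nor in $Z$. Then make one of two moves.

- *Loading.* If at least $2r-1$ candidates are open, probe $2r-1$ of them on one available block. Some $r$ of them give the same answer. Load the block with those candidates and that answer.
- *An attempt to finish.* Otherwise, choose $\lceil\log_2(2r)\rceil$ available blocks. Probe all open candidates on the first, and assign that block a most frequent answer. Pass the candidates that gave the other answer to the second block, and continue in the same way. At most half are passed on at each step, so none remain at the end, and fewer than $4r$ probes are used. The attempt *succeeds* if $Z$ did not grow during it. If it fails, discard the bits it assigned and begin a new round, keeping $P$ and $Z$.

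After a successful attempt, all blocks with assigned bits lie outside $Z$. Every candidate has given the assigned bit as its answer on one of them. The claim then gives an entry at which every candidate is incorrect, contradicting the definition of a list.

**Some attempt succeeds.** Consider the start of any round, after unloading, and let $z=|Z|$.

At most $m/r$ blocks are loaded. A block is unloaded only after entering $Z$, and it is never loaded again. So at most $m/r+z$ loading moves have occurred. Each failed attempt enlarges $Z$, so at most $z$ attempts have failed. The number of probes so far therefore satisfies
$$t\le2r(m/r+z)+4rz=2m+6rz.$$
With (4), this gives $z\le m/r$.

At least $n-2m/r\ge\lceil\log_2(2r)\rceil$ blocks are thus available, so the next move can always be made. The same counts show that at most $3m/r$ rounds have been completed. The process must therefore end, and it can end only in a successful attempt. ∎

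### A.5 Theorem 2

*Proof.* **Part (d).** Here we use $L_Q$ disjoint blocks of $w$ terms in $[v-1]$, and no anchor. Index queries and document types by $x,y\in\mathbb Z_w^{L_Q}$. Define $q_x$, $\phi_x$, and the equality pattern $E(x,y)\in\{0,1\}^{L_Q}$ as in §A.2. Put $c_i=\eta2^{-i}$. The $2^{L_Q}-1$ numbers $c\cdot e$ with $e\ne0$ are distinct and lie in $(0,\eta)$.

For each $y$, take a sequence of documents of type $y$ whose weights approach $c$ strictly from above. Pass to a subsequence on which the first maximizing index of every query is constant. Let $R_j$ be the set of $x$ that have maximizing index $j$ and satisfy $E(x,y)\ne0$.

Along the subsequence, the vector $(\psi(q_x,d))_{x\in R_j}$ lies in the subspace
$$\{(\langle f(q_x),u\rangle)_{x\in R_j}:u\in\mathbb R^k\}.$$
By (1) it converges, and its limit lies in the same subspace. We obtain matrices $F_1,\dots,F_m$ of rank at most $k$ such that
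$$E(x,y)=e\ne0\implies F_j(x,y)=\phi_x(c\cdot e)\text{ for some }j.\tag{5}$$

Since $m\le2^{L_Q}-2$, each $x$ has a nonzero pattern $e$ for which $\phi_x(c\cdot e)$ differs from all the values $F_j(x,x)$. By (5), this pattern is not the all-ones vector $\mathbf 1$. Some single pattern $e$ serves a set $X'$ containing at least a $2^{-L_Q}$ fraction of all $x$. The matrix
$$P(x,y)=\prod_{j=1}^m\big(F_j(x,y)-\phi_x(c\cdot e)\big)$$
has rank at most $(k+1)^m$. It is nonzero at $(x,x)$ for $x\in X'$, and it vanishes wherever $E(x,y)=e$.

The lines $\{x+t(\mathbf 1-e):t\in\mathbb Z_w\}$ partition $\mathbb Z_w^{L_Q}$, and any two distinct points of a line have pattern $e$. Some line contains at least $w/2^{L_Q}$ points of $X'$. On those points $P$ is diagonal and nonsingular. Hence $(k+1)^m\ge w/2^{L_Q}$.

**Parts (a) and (b).** These follow from Lemmas 1 and 2, except when $m=L_Q=2$. In that case, part (d) gives $4k^2\ge(k+1)^2\ge w/4$, which suffices.

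**Part (c).** Let $s=\lceil m/n\rceil$. If $n\le32$, then $32s\ge\max\{m,32\}$. Part (d) applies, and gives
$$(2k+2)^{32s}\ge2^{32}(k+1)^m\ge w/2\ge w/(2n).$$

If $n>32$, take $r=4s$. Then $2m/r\le n/2$ and
$$2r\le 8m/n+8\le2^{n/2}/4+8\le2^{n/2-1}.$$
So $\lceil\log_2(2r)\rceil\le n/2$, and Lemmas 1 and 3 give $(2k+2)^{32s}>w/(2n)$. ∎

### A.6 Corollary 1

*Proof.* Take $m=n\lceil2\log v/\log k\rceil$ in Theorem 1(a). The dimension is $O(L_D^5\sqrt k\log^3v)$, which is at most $k$ when $C$ is large enough.

For the lower bound, if $m>2^{n/2}$ then $m>n\log_2v$, and we are done. Otherwise Theorem 2(c) applies. For large $C$ we have $w/(2n)\ge\sqrt v$ and $2k+2\le k^2$, so
$$\lceil m/n\rceil\ge\frac{\log v}{128\log k}\ge2.$$
Hence $m\ge n\log v/(256\log k)$. ∎

### A.7 Theorem 3

*Proof.* Let $s=\lceil\log_2v\rceil$, $N=v-2s-1$, and $U=\lfloor B/(s+1)\rfloor$. We may assume that $N\ge v/2$ and $U\ge2$, since otherwise the claimed bound is $O(1)$.

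Divide the vocabulary into an anchor, $N$ name terms, and $2s$ bit terms $(l,0)$ and $(l,1)$ for $l\in[s]$. Give the names distinct $s$-bit labels. The query $q_x$ contains the anchor, the name $x$, and the bit terms $(l,x_l)$.

For integers $0\le u\le B$, define
$$\theta_x(u)=\min\{\psi(q_x,d):d\in\mathcal D,\ \langle q_x,d\rangle=u\},\qquad\Delta_x(u)=\theta_x(B)-\theta_x(u).$$
By faithfulness, a document with sparse score $u<B$ has $\theta_x(u)\le\psi(q_x,d)<\theta_x(u+1)$. In particular, $\Delta_x$ is strictly decreasing, and it is positive for $u<B$.

**Case 1: at least $N/2$ names have $\Delta_x(U)\le\Delta_x(1)/N$.** Let $d_y$ have weight $U$ on each term $(l,1-y_l)$. Its sparse score for $q_x$ is zero if $x=y$, and lies in $[U,B)$ otherwise.

On these names, consider the matrix $\theta_x(B)-\psi(q_x,d_y)$, which has rank at most $k+1$. In row $x$, the diagonal entry exceeds $\Delta_x(1)$, and every other entry lies in $(0,\Delta_x(U)]$. The matrix is strictly diagonally dominant, so $k+1\ge N/2$.

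**Case 2: at least $N/2$ names have $\Delta_x(U)>\Delta_x(1)/N$.** For each such name,
$$\sum_{u=1}^{U-1}\Big(1-\frac{\Delta_x(u+1)}{\Delta_x(u)}\Big)\le\ln\frac{\Delta_x(1)}{\Delta_x(U)}\le\ln N.$$
Put $\epsilon=2\ln N/(U-1)$. By averaging over $u$ and Markov's inequality, there are a value $u$ and a set of $N'\ge N/4$ names that satisfy
$$\theta_x(u+1)-\theta_x(u)\le\epsilon\,\Delta_x(u).$$

Let $d_y$ have weight $u$ on the anchor and weight $B-u$ on the name $y$. On these $N'$ names, the matrix $\psi(q_x,d_y)-\theta_x(u)$ has rank at most $k+1$. In row $x$, its diagonal entry is at least $\Delta_x(u)$, and its other entries lie in $[0,\epsilon\Delta_x(u)]$.

Divide each row by its diagonal entry, and call the result $A$. The inequality $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\,\|A\|_F^2$ gives
$$k+1\ge\frac{N'}{1+N'\epsilon^2}\ge\frac12\min\{N/4,\ \epsilon^{-2}\}.$$
Since $\epsilon^{-2}=\Omega(B^2/\log^4v)$ and $k\ge(k+1)/2$, the theorem follows. ∎
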